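\documentclass[fontsize=10pt,abstract=on]{scrartcl}
\usepackage{mathptmx}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumerate}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}

\allowdisplaybreaks
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\divg}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ph}{\widehat{p}}
\newcommand{\dw}{d_\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\sfj}{\mathsf{j}}

\begin{document}

\title{Approximate Control of the Relativistic Vlasov-Maxwell System by One Generic Coil}
\author{Claude}
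\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the relativistic Vlasov-Maxwell system in two and three dimensions, driven by the current $u(t)z(x)$ of a single coil. The profile $z$ is fixed once and for all; it is a generic smooth divergence free field in an arbitrarily small ball. The initial data are smooth and of any size, the plasma starts in a compact set away from the coil, and in three dimensions we assume that the uncontrolled solution stays smooth. We prove that a charge density vanishing near the coil can be tracked arbitrarily well in $L^2$ if and only if it is causal. This means that it is transported from the initial charge density at no more than the speed of light, and that charge and current are the uncontrolled ones until a signal from the coil arrives. Under a mild condition on the initial field energy, we also prove that a phase space density vanishing in the coil can be approached in $L^1$ in large time if and only if it is a rearrangement of the initial density. No bound is imposed on the scalar control $u$.
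\end{abstract}

\section{Introduction}
\subsection{The system}
Consider one species of collisionless charged particles in dimension $d\in\{2,3\}$, with all physical constants set to one. Suppose that a coil with current profile $z(x)$ is operated with intensity $u(t)\in\R$. Then the phase space density $f(t,x,p)$ and the electromagnetic field $F=(E,B)$ solve
\begin{align}\tag{CVM}\label{CVM}\left.\begin{aligned}
\partial_tf+\ph\cdot\partial_xf+(E+\ph\times B)\cdot\partial_pf&=0,\\
\partial_tE-\curl B&=-j_f-u(t)z(x),\\
\partial_tB+\curl E&=0,\\
(f,F)|_{t=0}&=(\mathring f,\mathring F).
\end{aligned}\right\}\end{align}
Here $\ph=p/\sqrt{1+|p|^2}$, $\rho_f=\int f\,dp$, and $j_f=\int\ph f\,dp$. If $d=2$, all functions are independent of $x_3$, the vectors $p$, $E$, $z$ lie in the plane, and $B$ is normal to it. The coil occupies an open ball $\omega\subset\R^d$, and its profile belongs to the Fr\'echet space
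\begin{align*}
\mathcal Z:=\{z\in C^\infty(\R^d;\R^d)\mid\divg z=0,\ \supp z\subset\overline\omega\}.
\end{align*}
In particular, the coil carries no charge.

For $d=2$ and finitely many coils, J.~Weber \cite{weber} minimized the sum of the tracking error $\frac12\|\rho_f-\rho_d\|_{L^2([0,T]\times\R^2)}^2$ and a cost term for the intensities. He obtained minimizers and first order optimality conditions. This leaves open whether the tracking error can be made small at all, that is, which shapes $\rho_d$ a fixed set of coils can impose on a plasma.

There are three evident restrictions. The flow preserves phase space volume, charge does not move faster than light, and the control has no effect outside
\begin{align*}
\Omega:=\{(t,x)\mid t>\dw(x)\},\qquad\dw(x):=\dist(x,\omega).
\end{align*}
We show that, away from the coil and up to arbitrarily small errors, there are no others, even for a single coil. More precisely, there is a residual set of profiles $z\in\mathcal Z$, depending only on $\omega$, with the following properties for all data satisfying Condition \ref{data} below.
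\begin{enumerate}[i)]
\item Let the plasma be moved by any smooth force that is divergence free in $p$. If this motion avoids the coil and is the uncontrolled one near the complement of $\Omega$, then it is a limit of solutions of \eqref{CVM} (Theorem \ref{main}).
\item A charge density vanishing near the coil is an $L^2$-limit of controlled charge densities if and only if it obeys the second and third restriction (Theorem \ref{track}).
\item Assume that the uncontrolled solution is global and that the initial field energy in large balls grows slowly. Then a phase space density vanishing in the coil can be approached in $L^1$ in large time if and only if it is equimeasurable with $\mathring f$ (Theorem \ref{final}).
\end{enumerate}
The results are qualitative. Our controls have very large amplitude and frequency, so the constraint $|u|\leq1$ of \cite{weber} is dropped, and we do not steer the electromagnetic field. Some condition on $z$ is needed: in the plane, a rotationally symmetric coil cannot break the rotational symmetry of a plasma.

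The work is arranged as follows. At the end of this section we show that a generic coil can emit, at suitable high frequencies, beams with any envelope in a dense set of directions. In Section \ref{gen} we prove that such beams act on the plasma like an increase of the particle mass. In Section \ref{range} we arrange this mass in thin layers which travel at the speed of light. Each layer works as an array of microscopic lenses and gives most particles a prescribed change of momentum. The main difficulty is caused by the few remaining particles, whose momenta must be controlled in the presence of the self-consistent field. Section \ref{problems} contains the two characterizations.

Optimal control by coils was also studied by P.~Knopf and J.~Weber \cite{kw} for the Vlasov-Poisson system, and by Weber \cite{hot} for weak solutions of the Vlasov-Maxwell system. O.~Glass and D.~Han-Kwan \cite{gh} proved exact controllability for small data on the two-dimensional torus. Their control is a source in the Vlasov equation, so it creates and removes particles. A.~Ciss\'e and M.~Boutayeb \cite{cb} analyzed the quadratic response to currents near an equilibrium of a reduced model. B.~Kazandjian, E.~Pozzoli, and M.~Sigalotti \cite{kps}, building on P.~Berger and D.~Turaev \cite{bt}, proved approximate controllability between equimeasurable densities for non-relativistic Liouville equations. There the controls are potentials acting instantly in the whole space, and there is no self-consistent field. We know of no earlier global controllability result for the Vlasov-Maxwell system by external currents, even if their spatial profile may be varied freely.

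Several of our tools are borrowed. The mass shift in a strong wave is classical in physics, see T.W.B.~Kibble \cite{kibble}. Enlarging the set of controls step by step goes back to A.~Agrachev and A.~Sarychev \cite{as}. The limit \eqref{square} is of the type used in \cite{dn,kps}, and permutations of small cubes are used in \cite{kps}. The field estimates follow R.~Glassey and W.~Strauss \cite{gs} in the form given by F.~Bouchut, F.~Golse, and C.~Pallard \cite{bgp}. Integrating the fields along characteristics is an idea of \cite{ks,pallard}.

\subsection{Notation and assumptions}
We write $B_r(x)$ for open balls, $C_b^\infty$ for smooth functions with bounded derivatives of all orders $\geq0$, and $\supp_x$, $\supp_p$ for the projections of a support. A solution on $[0,T]$ is called \emph{regular} if $f\in C_c^\infty([0,T]\times\R^{2d})$ and $F\in C_b^\infty([0,T]\times\R^d)$. Densities are compared in the norm
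\begin{align*}
\|g\|_*:=\sup_{0\leq t\leq T}\left(\|g(t)\|_{L^1(\R^{2d})}+\|\rho_{|g|}(t)\|_{L^2(\R^d)}\right).
\end{align*}
The following is assumed throughout.
\begin{condition}\label{data}
We have $0\leq\mathring f\in C_c^\infty$, $\mathring F\in C_b^\infty$, $\divg\mathring E=\rho_{\mathring f}$, $\divg\mathring B=0$, and $\supp_x\mathring f\cap\overline\omega=\emptyset$. For $u=0$, \eqref{CVM} has a regular solution $(f^0,F^0)$ on $[0,T]$.
\end{condition}
For $d=2$ the last requirement always holds, by the momentum bound of \cite{rvm,weber} and Lemma \ref{cont} below. For $d=3$ and fields of finite energy it is asserted in the recent preprint \cite{openai}. We do not use that result; the existence of the controlled solutions is part of our proof.

For a unit vector $\theta$ let $x_\perp$ be the projection of $x$ onto $\theta^\perp\subset\R^d$. The derivatives $\partial_t+\theta\cdot\partial_x$ and $\partial_{x_\perp}$ are called \emph{$\theta$-tangential}. A set $\{c<t-\theta\cdot x<c+l\}$ is a \emph{null slab} of thickness $l$.

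\subsection{Universal coils}
Let $A[uz]$ be the solution of $(\partial_t^2-\Delta)A=uz$ that vanishes before $u$ is switched on. For any vector potential $A$ put $F_A:=(-\partial_tA,\curl A)$. Since $\divg z=0$, the field of the coil is $F_{A[uz]}$. Fix a countable dense set $\Theta_0$ of unit vectors, and for each $\theta\in\Theta_0$ a unit vector $e_\theta\perp\theta$.
\begin{definition}\label{univ}
A profile $z\in\mathcal Z$ is \emph{universal} if for all $\theta\in\Theta_0$, $h\in C_c^\infty(\omega)$, and $n\in\mathbb N$ there are $\lambda_n>n$, $u_n\in C_c^\infty(]-\frac1n,\frac1n[)$, and a smooth decomposition $A[u_nz]=A_n^++A_n^-+A_n^0$ on $[\frac1n,n]\times\R^d$ such that:
\begin{enumerate}[i)]
\item $A_n^\pm(t,x)=0$ if $\dist(x\mp\theta t,\supp h)\geq\frac1n$;
\item the $(\pm\theta)$-tangential derivatives of order $\leq n$ of
\begin{align*}
A_n^\pm-e_\theta h(x\mp\theta t)\cos\left(\lambda_n(t\mp\theta\cdot x)\right)
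\end{align*}
have supremum norm less than $\frac1n$;
\item $\|A_n^0\|_{C^n}<\frac1n$.
\end{enumerate}
\end{definition}
Two opposite beams appear because $z$ is real. We will have to make the second one harmless.
\begin{lemma}\label{baire}
The universal profiles form a residual, hence dense, subset of $\mathcal Z$.
\end{lemma}
\begin{proof}
There is a countable family in $C_c^\infty(\omega)$ that approximates every $h$ in $C^\infty$ with supports in arbitrarily small neighborhoods of $\supp h$. It suffices to consider $h$ from this family. For fixed $(\theta,h,n)$ the admissible $z$ form an open set, since a small change of $z$ can be absorbed in $A_n^0$. By Baire's theorem it remains to prove that this set is dense.

Let $0\leq\alpha\in C_c^\infty(]-\frac1n,\frac1n[)$ have integral one, write $e=e_\theta$, and put
\begin{align*}
u_\lambda:=-4\lambda\alpha(t)\sin\lambda t,\qquad z_\lambda:=\lambda^{-1}\left(e\,\theta\cdot\partial_x-\theta\,e\cdot\partial_x\right)\left(h\sin(\lambda\theta\cdot x)\right)\in\mathcal Z.
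\end{align*}
The product $u_\lambda z_\lambda$ contains only the phases $\lambda\tau_\pm$, $\tau_\pm=t\mp\theta\cdot x$. Its leading part is $-2\lambda\alpha he\,(\sin\lambda\tau_++\sin\lambda\tau_-)$. We have
\begin{align*}
(\partial_t^2-\Delta)\left(a\,\mathrm e^{i\lambda\tau_\pm}\right)=\left(2i\lambda(\partial_t\pm\theta\cdot\partial_x)a+(\partial_t^2-\Delta)a\right)\mathrm e^{i\lambda\tau_\pm}.
\end{align*}
Solving transport equations successively, we write $A[u_\lambda z_\lambda]$ as the sum of two finite expansions $\operatorname{Re}\sum_l\lambda^{-l}a_l^\pm\mathrm e^{i\lambda\tau_\pm}$ and a remainder that tends to zero in $C^n$. All amplitudes are supported on the rays starting in $\supp(\alpha h)$, and for $t\geq\frac1n$
\begin{align*}
a_0^\pm(t,x)=e\int\alpha(s)h(x\mp\theta(t-s))\,ds.
\end{align*}
Thus i)--iii) hold for the pair $(u_\lambda,z_\lambda)$ if $\alpha$ is sufficiently concentrated at $0$ and $\lambda$ is large.

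Now let $z_0\in\mathcal Z$ and $l\in\mathbb N$. Take $z=z_0+\lambda^{-l-1}z_\lambda$ and $u=\lambda^{l+1}u_\lambda$. Then $z\to z_0$ in $C^l$ as $\lambda\to\infty$. For $t\geq\frac1n$,
\begin{align*}
A[uz](t)-A[u_\lambda z_\lambda](t)=\lambda^{l+1}\int u_\lambda(s)W(t-s)\,ds,
\end{align*}
where $W$ is the smooth free wave with data $(0,z_0)$. By repeated integration by parts in $s$ this tends to zero in $C^n$, and we include it in $A_n^0$.
\end{proof}
From now on $z$ is a fixed universal profile.

\section{A generalized system}\label{gen}
We allow a variable mass $m(t,x)\geq1$, equal to one near $t=0$, an external potential $A(t,x)$, and an additional force $G(t,x,p)$ with $\divg_pG=0$. All three are of class $C_b^\infty$. With
\begin{align*}
\gamma:=\sqrt{m^2+|p|^2},\qquad v:=p/\gamma,\qquad K_F:=E+v\times B,
\end{align*}
the system with \emph{coefficients} $(m,A,G)$ is
\begin{align}\tag{GVM}\label{GVM}\left.\begin{aligned}
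\partial_tf+v\cdot\partial_xf+\left(K_F+K_{F_A}+G-\frac{\partial_xm^2}{2\gamma}\right)\cdot\partial_pf&=0,\\
\partial_tE-\curl B&=-\int vf\,dp,\\
\partial_tB+\curl E&=0,\\
(f,F)|_{t=0}&=(\mathring f,\mathring F).
\end{aligned}\right\}\end{align}
For the coefficients $(1,A[uz],0)$ this is \eqref{CVM} with total field $F+F_{A[uz]}$. The characteristic flow preserves $dx\,dp$, and only the values of the coefficients near $\supp f$ matter.

We use the standard $H^r$-theory of symmetric hyperbolic systems, see \cite[Ch.~2]{majda}. It applies after subtracting the free evolution of $\mathring F$. Regular solutions exist locally in time and are unique in every backward light cone. They can be continued as long as $\supp_pf$ and the $C_b^1$-norms of $f(t)$ and $F(t)$ stay bounded.

\subsection{Representation of the fields}
Let $Y=\delta(t-|x|)/(4\pi|x|)$ be the forward fundamental solution on $\R^{1+3}$. In convolutions all functions are extended by zero to $t<0$. For $d=2$ they are regarded as independent of $x_3$. Put $\cT_v:=\partial_t+v\cdot\partial_x$.
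\begin{lemma}\label{kernel}
\begin{enumerate}[i)]
\item Let $|v|<1$, let $\partial$ be a first derivative in $(t,x)$, and let $a$ be smooth near the light cone without its vertex. Assume that $a$ is homogeneous of degree $0$ or vanishes near the vertex. Then
\begin{align*}
\partial(aY)=\cT_v(caY)+\Big(c_0a+\sum_{j=1}^3c_j\Lambda_ja\Big)Y,\qquad\Lambda_j:=x_j\partial_t+t\partial_{x_j}.
\end{align*}
Here $c$ is homogeneous of degree $0$, the $c_j$ are homogeneous of degree $-1$, and all are smooth in $v$.
\item If $\Pi$ is a null slab of thickness $l$, then $Y*1_\Pi\leq Tl/2$ for $t\leq T$.
\item Let $X$ be a curve with $|\dot X|\leq c<1$. With $C=C(c,T)$ and norms taken over $[0,T]\times\R^d$,
\begin{align*}
\int_0^T(Y*|h|)(t,X(t))\,dt\leq C\|h\|_{L^2},\qquad\int_0^T\left(\tfrac Yt*|h|\right)(t,X(t))\,dt\leq C\|h\|_{L^4}.
\end{align*}
If $h$ is supported in a null slab of thickness $l$, the first bound improves to $Cl^{1/2}\|h\|_{L^2}$.
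\end{enumerate}
\end{lemma}
\begin{proof}
Part i) is the division lemma of \cite{bgp}. Away from the vertex it follows from $\Lambda_jY=0$ and
\begin{align*}
\partial_t=\frac{t\cT_v-v\cdot\Lambda}{t-v\cdot x},\qquad\partial_{x_j}=\frac{\Lambda_j-x_j\partial_t}t.
\end{align*}
If $a$ is homogeneous of degree $0$, both sides are homogeneous of degree $-3$ on $\R^4$, so they cannot differ at the vertex.

For ii), the sphere of radius $r$ on a backward cone meets $\Pi$ in a solid angle of at most $2\pi l/r$. Integrate this against $r\,dr/(4\pi)$.

For iii), integrate first in $t$. The function $t-s-|X(t)-y|$ has $t$-derivative at least $1-c$, and $|y-X(s)|\leq2(t-s)$ at its zero. Hence the two integrals are bounded by
\begin{align*}
C\int_0^T\int_{|y-X(s)|\leq2T}\frac{|h(s,y)|}{|y-X(s)|^i}\,dy\,ds,\qquad y\in\R^3,
\end{align*}
with $i=1$ and $i=2$, respectively. Apply H\"older's inequality. For the last assertion extend $X$ constantly to all times. It crosses a null plane $s=\theta\cdot y+c'$ at one point $y_*$, and $|y-X(s)|\geq(1-c)|y-y_*|$ on that plane. So the integral of $|y-X(s)|^{-2}$ over the relevant part of the slab is at most $Cl$.
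\end{proof}
For a function $g(t,x,p)$ define
\begin{align*}
\cF[g]:=\left(-\partial_xY*\rho_g-\partial_tY*j_g,\ \curl(Y*j_g)\right).
\end{align*}
By Lemma \ref{kernel} i) there are kernels $a$, $b$, smooth in $p$ and homogeneous in $(t,x)$ of degree $0$ and $-1$, such that
\begin{align}\label{rep}
\cF[g]=\int\left((aY)*\cT_{\ph}\,g+(bY)*g\right)dp.
\end{align}
If $(f,F)$ solves \eqref{GVM}, put $\widetilde f(t,x,p):=m^df(t,x,mp)$. Then $\rho_{\widetilde f}=\rho_f$ and $j_{\widetilde f}=\int vf\,dp$. By the wave equations for $E$ and $B$, the difference $F-\cF[\widetilde f]$ depends only on the initial data.

\subsection{Bounds on the fields and continuation}
\begin{lemma}\label{cont}
Let $(f,F)$ be a regular solution of \eqref{GVM} on every compact subinterval of $[0,T'[$, $T'\leq T$, with $\gamma\leq P$ on $\supp f$. Then
\begin{align}\label{Fbound}
\|F\|_\infty\leq C\left(1+\left\|Y*\left(|\partial_{t,x}m|+\sup\nolimits_p|G|\right)\right\|_\infty\right),
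\end{align}
where $C$ depends only on $P$, $T$, $\|F_A\|_\infty$, and the initial data. Moreover, the solution extends regularly to $T'$, and beyond $T'$ if $T'<T$.
\end{lemma}
\begin{proof}
For $t>0$ we have $\cT_{\ph}\widetilde f=-\divg_p(\widetilde K\widetilde f)$, where $\widetilde K$ is the derivative of $p/m$ along characteristics. It is affine in $F$ with smooth coefficients, and $|\widetilde K|\leq C(1+|F|+|\partial_{t,x}m|+|G|)$ on $\supp\widetilde f$. By \eqref{rep},
\begin{align}\label{rep2}
F=F^{\mathrm{in}}+\int\left((\partial_pa\,Y)*(\widetilde K\widetilde f)+(bY)*\widetilde f\right)dp,
\end{align}
where $F^{\mathrm{in}}$ and $\partial_xF^{\mathrm{in}}$ are bounded in terms of the initial data. Gronwall's lemma gives \eqref{Fbound}.

From now on constants may depend on all norms of the coefficients. Differentiate \eqref{rep2} in $x$. In the first convolution use Lemma \ref{kernel} i) and
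\begin{align*}
\cT_{\ph}(\widetilde K\widetilde f)=\widetilde f\,\cT_{\ph}\widetilde K-\widetilde K\divg_p(\widetilde K\widetilde f).
\end{align*}
Integrate the last term by parts in $p$ and express $\partial_tF$ by Maxwell's equations. This gives the bound $C+C\int_0^t\|\partial_xF(s)\|_\infty ds$.

In the second convolution split $b$ smoothly into parts supported in $t\leq2\delta$ and $t\geq\delta$. Let $H(t):=2+\sup_{s\leq t}\|\partial_{x,p}f(s)\|_\infty$. The first part contributes at most $C\delta H(t)$. For the second part, Lemma \ref{kernel} i) yields a kernel $O(Y/t)$ acting on $\cT_{\ph}\widetilde f$ and a kernel $O(1_{t\geq\delta}Y/t^2)$ acting on $\widetilde f$. After an integration by parts in $p$ they contribute at most $C(1+|\ln\delta|)$. With $\delta=1/H(t)$ we get
\begin{align*}
\|\partial_xF(t)\|_\infty\leq C\ln H(t)+C\int_0^t\|\partial_xF(s)\|_\infty ds.
\end{align*}
The differentiated Vlasov equation gives $\ln H(t)\leq C+C\int_0^t\|\partial_xF(s)\|_\infty ds$. So both quantities stay bounded.
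\end{proof}

\subsection{Averaging along null planes}
Fix a unit vector $\theta$. We use $\tau:=t-\theta\cdot x$ as time and
\begin{align*}
\zeta:=(t,x_\perp,k,q),\qquad k:=\gamma-\theta\cdot p>0,\qquad q:=p_\perp
\end{align*}
as phase variables. The derivatives in $(t,x_\perp)$ at fixed $\tau$ are the $\theta$-tangential ones; we write them as $\overline\partial_t$ and $\partial_\perp$. We have
\begin{align}\label{gamma}
\gamma=\frac k2+\frac{m^2+|q|^2}{2k},\qquad\frac{dp}\gamma=\frac{dk\,dq}k.
\end{align}
With $K=K_F+K_{F_A}+G$ the characteristics satisfy
\begin{align}\label{char}
\frac{dt}{d\tau}=\frac\gamma k,\quad\frac{dx_\perp}{d\tau}=\frac qk,\quad\frac{dk}{d\tau}=\frac{\overline\partial_tm^2}{2k}+\frac{(p-\gamma\theta)\cdot K}k,\quad\frac{dq}{d\tau}=-\frac{\partial_\perp m^2}{2k}+\frac{\gamma K_\perp}k.
\end{align}
For Lorentz forces the two numerators containing $K$ are linear in $(\gamma,p)$.

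If a potential $A'$ is added to $A$, we replace $(k,q)$ by the canonical variables $(k-\theta\cdot A',q+A'_\perp)$. In their equations the Lorentz force of $A'$ is replaced by
\begin{align}\label{canon}
-\frac1k\sum_ip_i\overline\partial_tA'_i\qquad\text{and}\qquad\frac1k\sum_ip_i\partial_\perp A_i',
\end{align}
so only tangential derivatives of $A'$ occur. In either set of variables \eqref{GVM} has the form
\begin{align}\label{LF}
\partial_\tau f+(\sfb+\sfc F)\cdot\partial_\zeta f=0,\qquad M\partial_\tau F+\overline\partial_tF+M_\perp\cdot\partial_\perp F=\int\sfj f\,dk\,dq.
\end{align}
Here $\sfb$, $\sfc$, $\sfj$ are functions of $(\tau,\zeta)$, and $M\geq0$, $M_\perp$ are constant symmetric matrices.

The kernel of $M$ consists of the fields $(E,\theta\times E)$ with $E\perp\theta$. In \eqref{char} such a field contributes $0$ to $dk/d\tau$ and $E$ to $dq/d\tau$. Hence \emph{the restriction of $\sfc$ to $\ker M$ does not depend on $m$ or $A'$}. Also, its Poynting vector is parallel to $\theta$. So the orthogonal projection $\pi_0$ onto $\ker M$ satisfies $\pi_0M_\perp\pi_0=0$.

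Below, $\tau$ ranges over a large bounded interval, and primitives in $\tau$ start at its left end.
\begin{lemma}\label{aver}
Let $(f,F)$ be a regular solution on $[0,T]$ with coefficients $(m,A,G)$, and let $t_1>0$. Let $(m_n,A+A_n',G_n)$ agree with $(m,A,G)$ near $\supp f$ for $t\leq t_1$. Write the corresponding systems in canonical variables, with functions $\sfb_n$, $\sfc_n$, $\sfj_n$. Assume for every $r$, on compact sets of $\zeta$ with $k>0$:
\begin{enumerate}[a)]
\item $\sfb_n$ is bounded in $L^1_\tau C^r_\zeta$, and $\sfc_n$, $\sfj_n$ are bounded in $L^\infty_\tau C^r_\zeta$;
\item the primitives of $\sfb_n-\sfb$, $\sfc_n-\sfc$, $\sfj_n-\sfj$ tend to zero in $L^\infty_\tau C^r_\zeta$.
\end{enumerate}
Then for large $n$ there are regular solutions $(f_n,F_n)$ on $[0,T]$. In these variables $f_n\to f$ in $L^\infty_\tau H^r_\zeta$ for all $r$, and $\supp f_n$ eventually lies in any given neighborhood of $\supp f$. If in addition $(m_n,A_n',G_n)\to(m,0,G)$ in $C^\infty$ on a strip $c_1\leq\tau\leq c_2$, then $(f_n,F_n)\to(f,F)$ in $C^\infty$ on that strip.
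\end{lemma}
\begin{proof}
Let $W$ solve the second equation of \eqref{LF} with right hand side $S$, and let it vanish for $t\leq t_1$ and at the left end of the $\tau$-interval. The energy flux through $\tau=\tau'$ is nonnegative, and tangential derivatives commute with the equation. Hence, on any time interval $[0,T']$,
\begin{align}\label{energy}
\|W\|_{L^2(\tau\leq\tau';H^r)}\leq C\|S\|_{L^2(\tau\leq\tau';H^r)}.
\end{align}
Split $F_n-F=W_1+W_2$ according to the sources $\int(\sfj_n-\sfj)f$ and $\int\sfj_n(f_n-f)$.

The field $W_1$ is defined on $[0,T]$, and the next statements hold for every $r$. By \eqref{energy}, $W_1$ is bounded in $L^2H^r$. Its primitive solves the same equation with the primitive of the source. So the primitive tends to zero in $L^2H^r$, and then in $L^\infty H^r$ by interpolation. The equation for the primitive shows that $MW_1\to0$ in $L^2H^r$. Since $\sfc_n-\sfc$ vanishes on $\ker M$, also $(\sfc_n-\sfc)W_1\to0$ in $L^2H^r$. Integrating by parts in $\tau$, we conclude that the primitive of
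\begin{align*}
V_n:=\sfb_n-\sfb+(\sfc_n-\sfc)F+\sfc_nW_1
\end{align*}
tends to zero in $L^\infty H^r_{\mathrm{loc}}$. Likewise, the primitive $R_n$ of $V_n\cdot\partial_\zeta f$ tends to zero in $L^\infty H^r$.

Now fix a large $r$ and a compact neighborhood $\mathcal K$ of $\supp f$. Let $T'\geq t_1$ be such that on $[0,T']$ the solution exists, $\supp f_n\subset\mathcal K$, and $\|f_n-f\|_{L^\infty H^r}\leq1$. By \eqref{energy}, the field $\sfb_n+\sfc_nF_n$ is bounded in $L^1H^r$ near $\mathcal K$. The function $g:=f_n-f+R_n$ vanishes for $t\leq t_1$ and solves
\begin{align*}
\partial_\tau g+(\sfb_n+\sfc_nF_n)\cdot\partial_\zeta g=(\sfb_n+\sfc_nF_n)\cdot\partial_\zeta R_n-\sfc_nW_2\cdot\partial_\zeta f.
\end{align*}
The boundary $t=T'$ is an outflow boundary because $dt/d\tau>0$. The $H^r$-estimate for this transport equation and \eqref{energy} give
\begin{align*}
\|g(\tau')\|_{H^r}\leq o(1)+C\|g\|_{L^2(\tau\leq\tau';H^r)},
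\end{align*}
uniformly in $T'$. By Gronwall's lemma $f_n-f\to0$ in $L^\infty H^r$, and so $W_2\to0$ in $L^2H^r$.

Consequently the primitive $B_n$ of $\sfb_n+\sfc_nF_n-\sfb-\sfc F$ tends to zero in $L^\infty C^1$. Along a characteristic $\zeta_n$ of $f_n$, the function $\zeta_n-B_n(\tau,\zeta_n)$ solves the characteristic system of $f$ up to an error that is $o(1)$ in $L^1_\tau$. So the characteristics starting in $\supp\mathring f$ converge uniformly. Both assumptions on $T'$ are thereby improved, and Lemma \ref{cont} lets us take $T'=T$.

Finally consider the strip, and let $W=F_n-F$. There the source $S$ of $W$ and $(1-\pi_0)W$ tend to zero in $L^2H^r$ for every $r$. So does $\pi_0W$, because
\begin{align}\label{ray}
\overline\partial_t\pi_0W=\pi_0S-\pi_0M_\perp\cdot\partial_\perp(1-\pi_0)W.
\end{align}
Derivatives in $\tau$ follow by induction. At each step \eqref{LF} gives one more $\tau$-derivative of $f_n-f$ and $(1-\pi_0)W$, and then \eqref{ray} gives one more of $\pi_0W$.
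\end{proof}

\subsection{Producing mass with the coil}
Let $s,\delta>0$ with $t_1:=s+6\delta<T$. Fix a smooth function $\vartheta(t)$ that is $0$ for $t\leq s+5\delta$ and $1$ for $t\geq t_1$. For $\theta\in\Theta_0$ and $h\in C_c^\infty(\omega\cap B_{2\delta}(x_0))$ we call
\begin{align*}
a_\pm(t,x):=\vartheta(t)h(x\mp\theta(t-s))
\end{align*}
a \emph{pair of beams}.
\begin{lemma}\label{beam}
Let $(f,F)$ be a regular solution on $[0,T]$ with coefficients $(m,A,G)$ and $\gamma\leq P$ on $\supp f$. Assume that $\dw>8\delta$ on $\supp f$ for $t\leq t_1$, that $G=0$ on $\supp a_\pm$, and that
\begin{align*}
m'^2:=m^2-\tfrac12(a_+^2+a_-^2)\geq1.
\end{align*}
Then there are $u_n\in C_c^\infty(]0,T[)$ and regular solutions $f_n$ on $[0,T]$ with coefficients $(m',A+A[u_nz],G)$ such that $f_n=f$ for $t\leq t_1$, $f_n\to f$ uniformly outside $\supp a_+\cup\supp a_-$, and $\gamma\leq C(P)$ on $\supp f_n$.
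\end{lemma}
\begin{proof}
Take the objects of Definition \ref{univ}, translated by $s$ in time. For large $n$ the potential $A[u_nz]$ does not reach the plasma before $t_1$. So we may multiply it by $\vartheta$ without changing the solution.

First we replace only one beam. Use the squared mass $m^2-\frac12a_+^2$ and $A_n'=\vartheta(A_n^++A_n^0)$. The functions $\sfb_n$, $\sfc_n$, $\sfj_n$ depend smoothly on $A_n'$ and its tangential derivatives. To check a) and b) we may therefore replace $A_n'$ by $e_\theta a_+\cos\lambda_n\tau$. If $(k,q)$ denote the canonical variables, the transverse momentum is then $q-e_\theta a_+\cos\lambda_n\tau$. Its mean is $q$, and the mean of its square is $|q|^2+\frac12a_+^2$. By \eqref{gamma}, the mean of $(\gamma,p)$ is the energy-momentum vector for the mass $m$. The means of the terms \eqref{canon} are
\begin{align*}
\frac{\overline\partial_t(a_+^2/2)}{2k}\qquad\text{and}\qquad-\frac{\partial_\perp(a_+^2/2)}{2k},
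\end{align*}
which restore the mass terms in \eqref{char}. The terms with $G$ vanish on $\supp a_+$. All other terms, including $\sfj$, are linear in $(\gamma,p)$ at fixed $k$. So Lemma \ref{aver} applies and yields solutions $(f_n^+,F_n^+)$. With $-\theta$ in place of $\theta$ we get $(f_n^-,F_n^-)$.

To combine them, consider for $t\geq t_1$ the sets
\begin{align*}
H_\pm^l:=\{\pm\theta\cdot(x-x_0)\geq t-s-l\delta\}.
\end{align*}
The sets $H_+^4$ and $H_-^4$ are disjoint, and each contains the backward light cones of its points down to time $t_1$. For large $n$ the supports of $a_\pm$ and $A_n^\pm$ lie in $H_\pm^{5/2}$. Hence the solution with both beams replaced equals $(f_n^\pm,F_n^\pm)$ on $H_\pm^4$ as long as it exists.

Let $\chi_\pm$ be fixed cut-off functions, equal to one on $H_\pm^3$ and supported in $H_\pm^4$. Consider
\begin{align*}
(f,F)+\sum_\pm\chi_\pm\left((f_n^\pm,F_n^\pm)-(f,F)\right).
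\end{align*}
On $H_+^3\cup H_-^3$ this is the exact solution. Outside that set it converges to $(f,F)$ in $C^\infty$, by the last part of Lemma \ref{aver}, and the coefficients converge as well. So it solves the system up to an error that tends to zero in $C^\infty$. Its difference to the exact solution is supported where all coefficients are bounded in $C^\infty$. The usual $H^r$-estimate in the time $t$ shows that the exact solution exists on $[0,T]$ and that this difference tends to zero.

It remains to return to the variable $p$. Outside the beams the change of variables tends to the identity. In the beams we have $a_\pm^2\leq2P^2$ on $\supp f$, which gives the bound on $\gamma$.
\end{proof}

\section{The range of the control-to-state operator}\label{range}
\subsection{Elementary forces}
For orthogonal unit vectors $\theta$, $e$ and $\varphi\in C_c^\infty(]0,\infty[)$ let
\begin{align*}
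X_{\theta,e,\varphi}(p):=\varphi(k)\left((1-\theta\cdot\ph)e+(e\cdot\ph)\theta\right),\qquad k=\sqrt{1+|p|^2}-\theta\cdot p.
\end{align*}
If $\phi'=\varphi$, this field equals $\curl_p(\phi(k)\,\theta\times e)$, so it is divergence free. For $m=1$ it contributes $0$ to $dk/d\tau$ and $\varphi(k)e$ to $dq/d\tau$ in \eqref{char}.
\begin{lemma}\label{dense}
Let $\Theta$ be a nonempty open set of unit vectors. The fields $X_{\theta,e,\varphi}$ with $\theta\in\Theta$ span a dense subspace of the divergence free fields in $C^\infty(\R^d;\R^d)$.
\end{lemma}
\begin{proof}
Let a compactly supported distribution annihilate these fields, and let $\beta$ be its composition with $\curl_p$. Thus $\beta$ acts on one-forms if $d=3$ and on stream functions if $d=2$. By the Hahn-Banach theorem it suffices to show $\beta=0$. On a compact set $\phi$ may be any polynomial.

Let $\mathbf p=(\sqrt{1+|p|^2},p)$, and let $\langle\cdot,\cdot\rangle$ be the Minkowski product with $\langle\mathbf p,\mathbf p\rangle=1$. We use two classical facts about polynomials in $n\in\R^{1+d}$. A polynomial vanishing on an open piece of the light cone is divisible by $\langle n,n\rangle$. A multiple of $\langle n,n\rangle$ that is annihilated by the wave operator $\Box_n$ is zero.

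For $d=2$ put $Q_j(n):=\beta(\langle n,\mathbf p\rangle^j)$. This polynomial vanishes on the rays through $(1,\theta)$, $\theta\in\Theta$, and $\Box_nQ_j=j(j-1)Q_{j-2}$. By induction all $Q_j$ vanish.

For $d=3$ define the vector $Q_j(n)$ by $\langle Q_j(n),c\rangle=\beta(\langle n,\mathbf p\rangle^j\,d\langle c,\mathbf p\rangle)$. Again $\Box_nQ_j=j(j-1)Q_{j-2}$, so by induction we may assume $\Box_nQ_j=0$. Since $\beta$ annihilates exact forms, $\langle Q_j(n),n\rangle=0$ for all $n$. For $n=(1,\theta)$, $\theta\in\Theta$, the vector $Q_j(n)$ is also orthogonal to all $(0,\theta\times e)$, and hence parallel to $n$. Therefore
\begin{align*}
H:=n\wedge Q_j-\frac{\langle n,n\rangle}{2(j+1)}\,\partial_n\wedge Q_j
\end{align*}
vanishes on an open piece of the cone; here $\partial_n$ is the Minkowski gradient. Applying $\Box_n$ to either term gives $2\partial_n\wedge Q_j$, so $H=0$. Contracting $H$ with $n$ and using Euler's identity gives $\frac12\langle n,n\rangle Q_j=0$.

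In both cases $\beta$ annihilates all polynomials in $p$, and so $\beta=0$.
\end{proof}

\subsection{An array of lenses}
This subsection concerns an ordinary differential equation. Let $O\subset\theta^\perp$ be open and bounded, and let $0<k_0<k_1$. The point $\ell=(t,x_\perp,k)\in[-T,T]\times\theta^\perp\times[k_0,k_1]$ is a parameter. An \emph{intensity} of length $S$ is a finite sum
\begin{align}\label{intens}
I(\sigma,y,t,x_\perp)=\sum_jb_j(\sigma)^2\psi_j(x_\perp)^2\left(1+\cos(n_jy+\nu_jt+\alpha_j)\right)
\end{align}
with $b_j\in C_c^\infty(]0,S[)$, $\psi_j\in C_c^\infty(O)$, $n_j>0$, and $\nu_j,\alpha_j\in\R$. Its \emph{passage map} is the flow from $\sigma=0$ to $\sigma=S$ of
\begin{align}\label{micro}
\frac{dy}{d\sigma}=w,\qquad\frac{dw}{d\sigma}=-\frac{\partial_yI}{2k^2},\qquad(y,w)\in\R^2.
\end{align}
We write $\Delta w$ for the resulting change of $w$.
\begin{lemma}\label{lens}
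Let $\Gamma(\ell)$ be continuous, with $(t,x_\perp)$-support compact in $]t_1,T]\times O$. Let $0<R\leq R_1$, $L\geq4(R+\|\Gamma\|_\infty+1)$, and $0<\eta<1$. There are an intensity of length $S\geq1$ and a set $\mathcal N$ of points $(t,x_\perp)$ of measure less than $\eta$ such that for $|w|\leq R_1$:
\begin{enumerate}[i)]
\item $|\Delta w|\leq4L+\eta$;
\item $|\Delta w-\Gamma(\ell)|\leq\eta$ if $|w|\leq R$, $(t,x_\perp)\notin\mathcal N$, and $\dist(y,\frac L2+L\mathbb Z)\geq\eta$;
\item if $t\leq t_1$, then $|\Delta w|\leq\eta$ for the reversed intensity $I(S-\sigma,\cdot)$.
\end{enumerate}
\end{lemma}
It will be essential that the bound in i) covers all particles and does not deteriorate as $\eta\to0$.
\begin{proof}
Call a family of maps \emph{attainable} if it is a limit of passage maps, uniformly in $\ell$, $y$, and bounded $w$. Such limits of attainable families are attainable. We use the drifts $\mathsf D_s(y,w)=(y+sw,w)$, $s>0$, which belong to $I=0$, and the kicks
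\begin{align*}
\mathsf J[V](y,w):=(y,w-\partial_yV(y,\ell)),
\end{align*}
where $\partial_yV$ and $\partial_y^2V$ are bounded. Concatenating intensities shows that finite compositions of drifts and attainable kicks are attainable.

Let $\mathcal C$ be the space of continuous functions of $\ell$ vanishing for $x_\perp\notin O$. Let $\mathcal A$ be the set of $\phi\in\mathcal C$ for which $\mathsf J[c\phi\cos(ny+\alpha)]$ is attainable for all $c,\alpha\in\R$ and $n>0$. It is a closed linear subspace. Letting the $b_j^2$ concentrate on a short interval and using the addition theorem, we see that $\mathcal A$ contains all functions $k^{-2}\psi(x_\perp)^2\cos(\nu t+\alpha)$. For $V=\phi\cos(ny+\alpha)$, Taylor's formula gives
\begin{align}\label{square}
\mathsf J[-V/\sqrt s]\circ\mathsf D_s\circ\mathsf J[V/\sqrt s]\longrightarrow\mathsf J\left[\tfrac12(\partial_yV)^2\right]=\mathsf J\left[-\tfrac14n^2\phi^2\cos(2ny+2\alpha)\right]
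\end{align}
as $s\to0$. So $\mathcal A$ is closed under squares and is an algebra. By the Stone-Weierstrass theorem $\mathcal A=\mathcal C$.

Let $\Sigma$ be smooth, odd, and $L$-periodic, with $|\Sigma|\leq L/2$ and $\Sigma(y)=y$ for $|y|\leq L/2-\eta$. Choose a continuous function $0\leq\phi_0(t,x_\perp)\leq1$, compactly supported in $]t_1,T]\times O$ and equal to one on $\supp\Gamma$, such that $\mathcal N:=\{0<\phi_0<1\}$ has measure less than $\eta$. For $c\in\{0,\Gamma\}$ let $\mathsf B_c$ consist of the following five steps, from left to right:
\begin{align*}
w\mapsto w-\phi_0\Sigma(y),\quad\mathsf D_1,\quad w\mapsto w-2\phi_0\Sigma(y-\tfrac c2),\quad\mathsf D_1,\quad w\mapsto w-\phi_0\Sigma(y-c).
\end{align*}
By Fourier expansion of $\Sigma$ and $\mathcal A=\mathcal C$, the three kicks are attainable.

Let $\phi_0=1$, $|y|\leq L/2-\eta$, and $|w|\leq R$. The five steps take $(y,w)$ successively to
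\begin{align*}
(y,w-y),\quad(w,w-y),\quad(w,c-w-y),\quad(c-y,c-w-y),\quad(c-y,c-w).
\end{align*}
So $\mathsf B_\Gamma\circ\mathsf B_0$ changes $w$ by exactly $\Gamma$ at these points and at their translates by $L\mathbb Z$. It changes $w$ by at most $4L$ at every point, and it equals $\mathsf D_4$ where $\phi_0=0$. A sufficiently close passage map $\Phi$ therefore satisfies i) and ii).

For iii), the reversed intensity has passage map $\iota\circ\Phi^{-1}\circ\iota$, where $\iota(y,w)=(y,-w)$. Let $t\leq t_1$, and let $\Phi-\mathsf D_4$ be sufficiently small for $|w|\leq R_1+1$. Given a point $\xi'$ with $|w|\leq R_1$, the map $\xi\mapsto\mathsf D_4^{-1}(\xi'-(\Phi-\mathsf D_4)(\xi))$ sends the closed $\eta$-ball around $\mathsf D_4^{-1}\xi'$ into itself. By Brouwer's theorem this ball contains $\Phi^{-1}\xi'$.
\end{proof}

\subsection{Replacing one elementary force by a control}
Fix $D>0$ and put $\delta:=D/100$. We call $G_*=\chi(t,x)X_{\theta,e,\varphi}(p)$, with $\chi\in C_c^\infty([0,T]\times\R^d)$, an \emph{elementary force with emission time $s>0$} if there is a ball $B_{3\delta'}(x_0)\subset\omega$, $\delta'\leq\delta$, such that
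\begin{align}\label{elem}
t>s,\qquad x-\theta(t-s)\in B_{\delta'}(x_0),\qquad\dw(x)\geq D/2\qquad\text{on }\supp\chi.
\end{align}
In particular $t\geq s+D/2$ on $\supp\chi$.
\begin{lemma}\label{remove}
Let $G_*$ be elementary with emission time $s$, and put $t_1:=s+6\delta$. Let $(f,F)$ be a regular solution on $[0,T]$ with coefficients $(1,A,G+G_*)$. Assume that $G=0$ for $\dw<D/2$ and that $\dw\geq D$ on $\supp f$ for $t\leq t_1$. Then for every $\eps>0$ there are $u\in C_c^\infty(]0,T[)$, a function $\chi'(t,x)$ of class $C_b^\infty$, and a regular solution $f'$ on $[0,T]$ with coefficients $(1,A+A[uz],\chi'G)$ such that $f'=f$ for $t\leq t_1$ and $\|f'-f\|_*<\eps$.
\end{lemma}
\begin{proof}
We may assume $\chi\neq0$. We choose an integer $N$, then a small $\eta$, then a large $\mu$. Constants $C$ are independent of $\eta$ and $\mu$, constants $C_\eta$ are independent of $\mu$, and $o(1)$ refers to $\mu\to\infty$ at fixed $\eta$.

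\emph{Step 1: Concentrating the force.} Write $\chi=\chi(\tau,t,x_\perp)$. Let $0\leq\alpha\in C_c^\infty(]0,1[)$ have integral one. For $\mu\geq N$ replace $\chi$ by
\begin{align*}
\sum_i\frac\mu N\,\alpha\left(\mu(\tau-i/N)\right)\chi(i/N,t,x_\perp).
\end{align*}
Lemma \ref{aver} applies to every sequence of such forces with $N\to\infty$. So we can fix $N$ such that for all $\mu\geq N$ there is a regular solution $(f^\mu,F^\mu)$ with $\|f^\mu-f\|_*<\eps/2$. Moreover $\partial_\zeta f^\mu$ is bounded, and $\gamma\leq P_0$, $|q|/k\leq R$ on $\supp f^\mu$, all uniformly in $\mu$.

By \eqref{Fbound} and Lemma \ref{kernel} ii), $|F^\mu|+|F_A|+|G|\leq C_0$ uniformly in $\mu$. Hence $f^\mu$ is uniformly Lipschitz in all variables outside the slabs $0<\mu(\tau-i/N)<1$. Let $N'$ be the number of nonzero terms in the sum. The $i$-th term shifts $w:=e\cdot q/k$ by
\begin{align*}
\Gamma_i:=\frac{\chi(i/N,t,x_\perp)\varphi(k)}{Nk},
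\end{align*}
up to $o(1)$. We now fix the constants
\begin{align*}
L:=4(R+\max_i\|\Gamma_i\|_\infty+1),\quad C_1:=3+2(4L+1)^2,\quad P:=C_1^{2N'}(P_0+TC_0+1).
\end{align*}

\emph{Step 2: Layers of mass.} Apply Lemma \ref{lens} to each $\Gamma_i$, with $O$ the projection of $B_{\delta'}(x_0)$, $[k_0,k_1]=[\frac1{4P},4P]$, and $R_1=R+8P^2$. These ranges cover all particles with $m=1$ and $\gamma\leq2P$. We get intensities $I_i$ of lengths $S_i$. Put
\begin{align*}
y:=\mu e\cdot x,\qquad\sigma_i^+:=\mu(t-\theta\cdot x-i/N),\qquad\sigma_i^-:=\mu(2s-t-\theta\cdot x-i/N).
\end{align*}
The \emph{layers} are the null slabs $\Pi_i^\pm:=\{0<\sigma_i^\pm<S_i\}$. For large $\mu$ and $t\geq t_1$ they are separated from each other by a distance independent of $\mu$.

To each term of $I_i$ in \eqref{intens} we associate a pair of beams. Dropping the index of the term, its envelope is
\begin{align*}
h(x):=2b\left(\mu(s-\theta\cdot x-i/N)\right)\psi(x_\perp)\cos\left(\tfrac12(ny+\nu s+\alpha)\right).
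\end{align*}
Its direction $\theta'\in\Theta_0$ is chosen so that
\begin{align*}
\theta'=\theta-\frac\nu{\mu n}e+O(\mu^{-2}).
\end{align*}
For large $\mu$, $\supp h\subset B_{2\delta'}(x_0)$. Since $\mu(1-\theta\cdot\theta')=O(1/\mu)$ and $\mu n\,e\cdot\theta'=-\nu+O(1/\mu)$, we have
\begin{align*}
\tfrac12h(x-\theta'(t-s))^2=b(\sigma_i^+)^2\psi(x_\perp)^2\left(1+\cos(ny+\nu t+\alpha)\right)+O(1/\mu).
\end{align*}
Thus a slight tilt produces the dependence on $t$ along the rays. The opposite beam is obtained by replacing $t$ with $2s-t$.

Let $m^2:=1+\frac12\sum(a_+^2+a_-^2)$, summed over all these pairs. The beams are supported inside the layers. For $t\geq t_1$,
\begin{align}\label{mass}
m^2-1=\begin{cases}I_i(\sigma_i^+,y,t,x_\perp)+O(1/\mu)&\text{in }\Pi_i^+,\\I_i(\sigma_i^-,y,2s-t,x_\perp)+O(1/\mu)&\text{in }\Pi_i^-,\end{cases}
\end{align}
where the errors are measured in $C^1$ as functions of $(\sigma_i^\pm,y,t,x_\perp)$.

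Choose $0\leq\chi'\leq1$ equal to one outside the layers and for $t\leq t_1$, and equal to zero on the beams for $t\geq t_1+\delta$. Before that time the beams lie in $\dw<D/2$. So $\chi'G=0$ on all beams. Let $(f^*,F^*)$ be the maximal solution with coefficients $(m,A,\chi'G)$. It equals $(f,F)$ for $t\leq t_1$.

\emph{Step 3: Passing through a layer.} Consider \eqref{micro} for the $I_i$ and their reversals, with $k$ and $q-(e\cdot q)e$ constant and $\gamma\leq2P$ initially. Let $P_\eta\geq2P$ exceed by one all resulting values of $\gamma$ in \eqref{gamma}, with $m^2=1+I_i$. Let $T'>t_1$ be such that the solution exists on $[0,T']$ and
\begin{align}\label{boot}
\gamma\leq2P\ \text{ on $\supp f^*$ outside the layers},\qquad\gamma\leq2P_\eta\ \text{ on }\supp f^*.
\end{align}
All estimates below are on $[t_1,T']$ and uniform in $T'$. In the layers $|\partial_{t,x}m|\leq C_\eta\mu$. So \eqref{Fbound} and Lemma \ref{kernel} ii) give $|F^*|\leq C_\eta$.

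Take any characteristic of the new system that enters $\Pi_i^+$ with $\gamma\leq2P$, and use $\sigma_i^+$ as time in \eqref{char}. By \eqref{mass}, $(y,w)$ solves \eqref{micro} up to errors $C_\eta/\mu$. The derivatives of $t$, $x_\perp$, $k$, and $q-(e\cdot q)e$ are at most $C_\eta/\mu$. By Gronwall's lemma the characteristic follows \eqref{micro} up to $o(1)$. In $\Pi_i^-$ the same holds with $-\theta$ in place of $\theta$ and with the reversed intensity at the parameter $2s-t\leq t_1$. There Lemma \ref{lens} iii) applies.

Hence $\gamma\leq P_\eta$ during each passage. By \eqref{gamma}, $k\leq2\gamma$, and Lemma \ref{lens} i), iii),
\begin{align}\label{pass}
\gamma_{\mathrm{exit}}\leq C_1\gamma_{\mathrm{entry}}
\end{align}
for large $\mu$. Particles of $f^*$ that are inside a layer at time $t_1$ see $m=1$ until they leave it, so both bounds hold for them too.

\emph{Step 4: Comparison in $L^2$.} Let $Z(t,\xi)$ be the characteristic flow of the new system with $Z(t_1,\xi)=\xi\in\R^{2d}$. Each characteristic spends at most one subinterval of $[t_1,T']$ in a given layer $\Pi$. Let $J_\Pi(\xi)$ be the value of $f^\mu(t,Z(t,\xi))$ at the beginning of this interval minus its value at the end, and zero if there is no such interval. We claim that
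\begin{align}\label{jump}
\|J_\Pi\|_{L^2}^2\leq C\|J_\Pi\|_{L^1}\leq C\eta+o(1).
\end{align}
Since $m=1$ on the faces of $\Pi$, both systems have the same flux measure on the boundary of $\Pi\cap\{t_1\leq t\leq T'\}$. It is $d\zeta$ on the faces and $dx\,dp$ at the times $t_1$, $T'$. As $f^\mu$ is conserved, $\int J_\Pi\,d\xi=0$. So it suffices to estimate the positive part of $J_\Pi$, and for this only characteristics entering in $\supp f^\mu$ matter.

Among these, the passages cut by $t=t_1$ or $t=T'$ have measure $o(1)$. For $\Pi=\Pi_i^+$, the entry points excluded in Lemma \ref{lens} ii) have measure at most $C\eta+o(1)$. From any other entry point, the new characteristic and the characteristic of $f^\mu$ reach the exit face within $C\eta+o(1)$ of each other, and $f^\mu$ is uniformly Lipschitz on that face. For $\Pi=\Pi_i^-$, entry and exit points are within $C\eta+o(1)$ of each other, and $f^\mu$ is uniformly Lipschitz in $\Pi$. This proves \eqref{jump}.

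Outside the layers the two systems have the same coefficients. There $g:=\widetilde{f^*}-f^\mu$ equals $f^*-f^\mu$ and satisfies
\begin{align*}
|g(t,Z(t,\xi))|\leq W(t,\xi):=C\int_{t_1}^t\left(|F^*-F^\mu||\partial_pf^\mu|\right)(t',Z(t',\xi))\,dt'+\sum_\Pi|J_\Pi(\xi)|.
\end{align*}
Since $Z$ preserves measure,
\begin{align*}
\|W(t)\|_{L^2}\leq C\int_{t_1}^t\|(F^*-F^\mu)(t')\|_{L^2}\,dt'+C\eta^{1/2}+o(1).
\end{align*}
In the layers the currents are bounded by $C_\eta$ on a set of measure $o(1)$. So \eqref{boot} and the energy estimate for Maxwell's equations give
\begin{align*}
\|(F^*-F^\mu)(t)\|_{L^2}\leq C\int_{t_1}^t\|W(t')\|_{L^2}\,dt'+o(1).
\end{align*}
By Gronwall's lemma,
\begin{align}\label{L2}
\|W(T')\|_{L^2}+\sup_t\|(F^*-F^\mu)(t)\|_{L^2}\leq C\eta^{1/2}+o(1).
\end{align}
The same bound follows for the $L^2$-norm of $g(t)$ outside the layers. It also holds for the $L^2$-norm of $g$ on any null plane that avoids the layers for $t\geq t_1$. Indeed, each characteristic crosses such a plane at most once, with flux density at least $1-|v|\geq1/C$ on $\supp g$.

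\emph{Step 5: The momenta of all particles.} Let $X(t)$ be the path of any particle of $f^*$ on a time interval spent outside the layers, and let $v=\dot X$. Then $1-|v|\geq1/C$ and $|\dot v|\leq C_\eta$. We claim that
\begin{align}\label{work}
\left|\int v\cdot(E^*-E^\mu)(t,X(t))\,dt\right|\leq C\eta^{1/4}+o(1).
\end{align}
Let $\chi_\mu(t,x)$ be a cut-off that vanishes on the layers, equals one at distance $\geq1/\mu$ from them, and satisfies $|\partial_{t,x}\chi_\mu|\leq C\mu$. Then $F^*-F^\mu=\cF[\chi_\mu g]+\cF[(1-\chi_\mu)g]$.

For the first term let $K^\mu$ be the total force on $f^\mu$, which is bounded by $C$ outside the layers. We have
\begin{align*}
\cT_{\ph}(\chi_\mu g)=g\,\cT_{\ph}\chi_\mu-\chi_\mu\divg_p\left(K_{F^*-F^\mu}f^*+K^\mu g\right).
\end{align*}
By \eqref{rep} and the first bound in \eqref{boot},
\begin{align*}
|\cF[\chi_\mu g]|\leq C\left(Y*(|\partial_{t,x}\chi_\mu|\rho_{|g|})+Y*|F^*-F^\mu|+\tfrac Yt*(\chi_\mu\rho_{|g|})\right).
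\end{align*}
The function $|\partial_{t,x}\chi_\mu|\rho_{|g|}$ is supported in $4N'$ null slabs of thickness $C/\mu$. By the bound on null planes, its $L^2$-norm is at most $\mu^{1/2}(C\eta^{1/2}+o(1))$. Also $\chi_\mu\rho_{|g|}\leq C$, so its $L^4$-norm is at most $C\eta^{1/4}+o(1)$. By Lemma \ref{kernel} iii) and \eqref{L2}, the first term satisfies \eqref{work}.

The second term is a sum of expressions $\partial Y*h$, where $h$ is a component of $(1-\chi_\mu)(\rho_g,j_g)$. Here $|h|\leq C_\eta$, and $h$ is supported in null slabs of total thickness $C_\eta/\mu$. We now use Lemma \ref{kernel} i) with the velocity $v$ of the \emph{observed} particle. This writes the electric part as $\cT_vU(t,x,v)+U'(t,x,v)$, with
\begin{align*}
|U|+|\partial_vU|\leq C\sum Y*|h|\leq C_\eta/\mu,\qquad|U'|\leq C\sum\tfrac Yt*|h|.
\end{align*}
Along the path, $v\cdot\cT_vU=\frac d{dt}(v\cdot U)-\dot v\cdot\partial_v(v\cdot U)$. The integral of this is at most $C_\eta/\mu$. The integral of $U'$ is $o(1)$ because $\|h\|_{L^4}\to0$. This proves \eqref{work}.

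Fix $\eta$ so small, and then $\mu$ so large, that the right hand side of \eqref{work} is at most $1/(2N'+1)$. Outside the layers $\gamma$ then increases by at most $TC_0+1$ in total. With \eqref{pass} we get $\gamma\leq P$ there. Together with Step 3 this improves both bounds in \eqref{boot}. By continuity and Lemma \ref{cont}, we may take $T'=T$. By Step 4, $\|f^*-f^\mu\|_*\leq C\eta^{1/2}+o(1)$.

\emph{Step 6: Removing the mass.} Apply Lemma \ref{beam} to one pair of beams after the other. This ends with a regular solution $f'$ with coefficients $(1,A+A[uz],\chi'G)$. It equals $f$ for $t\leq t_1$, and outside the layers it is uniformly as close to $f^*$ as we wish. The number of beams does not depend on $\mu$, so $\gamma\leq C_\eta$ on $\supp f'$. The layers therefore contribute only $o(1)$ to $\|f'-f^*\|_*$. For small $\eta$ and large $\mu$ we obtain $\|f'-f\|_*<\eps$.
\end{proof}

\subsection{Approximation of volume preserving motions}
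We call $g$ an \emph{admissible motion} if
\begin{align*}
\partial_tg+\ph\cdot\partial_xg+K\cdot\partial_pg=0,\qquad g(0)=\mathring f
\end{align*}
for some $K\in C_b^\infty([0,T]\times\R^{2d};\R^d)$ with $\divg_pK=0$, if $\supp_xg\cap\overline\omega=\emptyset$, and if $g=f^0$ for $t\leq\dw(x)+\eps_0$ with some $\eps_0>0$. The force $K$ need not be electromagnetic or Hamiltonian.
\begin{theorem}\label{main}
Let $z$ be universal, let Condition \ref{data} hold, and let $g$ be an admissible motion. For every $\eps>0$ there is $u\in C_c^\infty(]0,T[)$ such that \eqref{CVM} has a regular solution on $[0,T]$ with $\|f-g\|_*<\eps$.
\end{theorem}
\begin{proof}
Let $F$ solve Maxwell's equations with current $j_g$ and data $\mathring F$. For $t\leq\dw+\eps_0$ we have $F=F^0$ by finite propagation speed, and hence $(K-K_F)\cdot\partial_pg=0$. Put $2D:=\dist(\supp_xg,\omega)$. Choose $\chi_0(t,x)$ with compact support in $\Omega\cap\{\dw>D\}$ and equal to one on $\supp g\cap\{t\geq\dw+\eps_0\}$. Then $(g,F)$ is a regular solution of \eqref{GVM} with coefficients $(1,0,G)$, where $G:=\chi_0(K-K_F)$.

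For $(t,x)\in\supp\chi_0$ choose $x_0\in\omega$ with $|x-x_0|<t$. Put $s:=t-|x-x_0|$ and $\theta_0:=(x-x_0)/|x-x_0|$. With a suitable $\delta'$, \eqref{elem} holds in a neighborhood of $(t,x)$ for all $\theta$ near $\theta_0$. Decompose $G$ by a finite partition of unity subordinate to such neighborhoods. By Fourier expansion in $(t,x)$, each piece is a limit of finite sums of products $\chi(t,x)X(p)$, with $\chi$ supported in the same neighborhood and $\divg_pX=0$. By Lemma \ref{dense}, $G$ is thus a limit in $C^\infty_{\mathrm{loc}}$ of finite sums $G_1+\dots+G_n$ of elementary forces.

By Lemma \ref{aver} we can choose such a sum whose solution $g'$ is regular, satisfies $\|g'-g\|_*<\eps/2$, and is supported in $\dw\geq D$. Order the emission times as $s_1\leq\dots\leq s_n$. Apply Lemma \ref{remove}, with tolerance $\eps/(2n)$, first to $G_n$, then to $G_{n-1}$, and so on. The factors $\chi'$ keep the remaining forces elementary, with the same emission times. When $G_i$ is treated, the current solution still equals $g'$ for $t\leq s_i+6\delta$, so the hypothesis on the support holds. After $n$ steps the coefficients are $(1,A[uz],0)$.
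\end{proof}

\section{Two control problems}\label{problems}
By Theorem \ref{main} it remains to construct admissible motions. Maxwell's equations play no role in this.

\subsection{Moving parcels}
Fix a cube $Q\subset\R^d$ whose interior contains $\supp_pf^0$. Cutting off a vector potential in $p$, we find a force $K_0$ with $\divg_pK_0=0$ that equals $K_{F^0}$ near $\supp_pf^0$ and vanishes for $p$ outside $Q$.

A \emph{plan} consists of the following data. First, there are finitely many \emph{pick-ups} $(t_l,X)$, where $t_l<T$ and $X$ is a closed cube of a fixed spatial grid with $\{t_l\}\times X\subset\Omega$. Second, $Q$ is divided into congruent cubes, so that each pick-up gives finitely many \emph{parcels} $(t_i,X_i\times Q_i)$, numbered $i=1,2,\dots$. Third, each parcel has a $1$-Lipschitz path $\kappa_i\colon[t_i,T]\to\R^d$ with $\kappa_i(t_i)=0$ such that $X_i+\kappa_i(t)$ never meets $\overline\omega$.

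In the \emph{ideal motion} of a plan, a particle follows its uncontrolled characteristic until it first lies in some $X_i\times Q_i$ at the time $t_i$. From then on its position is displaced by $\kappa_i(t)$.
\begin{lemma}\label{parcel}
Assume that in the ideal motion all particles keep a positive distance from $\omega$. Then its charge density is a limit in $L^2([0,T]\times\R^d)$ of charge densities of admissible motions.
\end{lemma}
\begin{proof}
Each $\kappa_i$ is a uniform limit of polygons with the same end points that are traversed at speed one. Since translations are continuous in $L^2$, we may assume that $\kappa_i$ is such a polygon. We will keep the momenta of parcel $i$ in the translate of $Q_i$ with center $iR\dot\kappa_i(t)$, where $R$ is large. There $K_0=0$ and $\ph=\dot\kappa_i+O(1/R)$.

A motion of finitely many disjoint closed cubes by translations, without collisions, is generated by a compactly supported divergence free field: cut off the vector potentials of the velocities near the cubes. We let such fields act on $p$ during time intervals of a short length $\iota$ and call them \emph{impulses}.

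At a pick-up, shrink $X$ and the cubes $Q_i$ by the factor $1-\iota'$. Multiply the impulse by a cut-off in $x$ that is supported in $X$ and equals one on the shrunken cube. Dilate the configuration of the centers of the $Q_i$, which causes no collisions. Then move the cubes one at a time to their destinations, avoiding each other and the parcels already in flight. This is possible because $d\geq2$. At a corner of $\kappa_i$, move the center of the $i$-th cube along the sphere $|p|=iR$, by a field supported near that sphere. All impulses are supported in $|p|\leq CR$, uniformly in $\iota$ and $\iota'$.

Finally we protect the coil from the particles in the gaps. Let $\Psi(x)\geq0$ be smooth and supported in a thin neighborhood of $\overline\omega$, and cut off the impulses in $x$ so that they vanish on $\supp\Psi$. The total force is the sum of $K_0$, the impulses, and $-\partial_x\Psi$. Along every characteristic starting in $\supp\mathring f$ we have $\gamma+\Psi\leq CR+T\|K_0\|_\infty$. So no particle reaches $\overline\omega$ if $\Psi$ exceeds this bound there. The pick-ups lie in a compact subset of $\Omega$, the other impulses vanish on $Q$, and the plasma needs a positive time to reach $\supp\Psi$. Hence the motion is admissible if the neighborhood is thin enough.

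Let $\iota\to0$ and then $\iota'\to0$. The particles that do not behave as planned have mass tending to zero and momenta bounded in terms of $R$. So their charge density tends to zero in $L^2$. Then let $R\to\infty$. By Minkowski's inequality in $p$ and continuity of translations, the charge density of each parcel converges to the ideal one.
\end{proof}
Let $\rho_{l,X}$ be the charge density collected at the pick-up $(t_l,X)$. Given weights with sum one, we can distribute the cubes of a fine subdivision of $Q$ among classes whose indicator functions converge weakly to these weights. The charge densities of the classes then converge in $L^2$ to the corresponding multiples of $\rho_{l,X}$. Consequently, in Lemma \ref{parcel} we may replace the contribution of each pick-up by
\begin{align}\label{mix}
\int\rho_{l,X}(x-\kappa(t))\,d\nu_{l,X}(\kappa).
\end{align}
Here $\nu_{l,X}$ is any finitely supported probability measure on paths as above or, by approximation, any probability measure on a compact set of such paths.

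\subsection{Tracking a charge density}
We call $\rho_d\in L^2([0,T]\times\R^d)$ \emph{causal} if there is a measurable vector field $j_d$ such that
\begin{gather*}
|j_d|\leq\rho_d,\qquad\partial_t\rho_d+\divg_xj_d=0,\qquad\rho_d(0)=\rho_{\mathring f},\\
(\rho_d,j_d)=(\rho_{f^0},j_{f^0})\quad\text{almost everywhere outside }\Omega.
\end{gather*}
The initial value problem is understood in the sense of distributions. A causal density has compact support and constant total charge.
\begin{theorem}\label{track}
Let $z$ be universal and let Condition \ref{data} hold. Let $\rho_d\in L^2([0,T]\times\R^d)$ vanish for $x$ in a neighborhood of $\overline\omega$. Then
\begin{align*}
\inf\|\rho_f-\rho_d\|_{L^2([0,T]\times\R^d)}=0,
\end{align*}
the infimum being taken over the regular solutions of \eqref{CVM} with $u\in C_c^\infty(]0,T[)$, if and only if $\rho_d$ is causal.
\end{theorem}
\begin{proof}
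Suppose $\rho_{f_n}\to\rho_d$. Since $|j_{f_n}|\leq\rho_{f_n}$, a subsequence of the currents converges weakly in $L^2$ to some $j_d$. Outside $\Omega$ we have $f_n=f^0$. All the required properties pass to the limit.

Conversely, let $\rho_d$ be causal. We use the superposition principle \cite[Thm.~8.2.1]{ags}: a nonnegative solution of the continuity equation with finite mass and bounded velocity field is the family of time marginals of a measure on integral curves of that field. We obtain a measure $\pi$ on $1$-Lipschitz paths $\xi$ in $\supp_x\rho_d$.

Along each path $t-\dw(\xi(t))$ is nondecreasing. Let $t_e$ be the first time at which it vanishes, or $t_e=T$ if there is none. For a test function $\psi$,
\begin{align*}
\int\psi(t_e,\xi(t_e))\,d\pi=\int\psi(0,x)\rho_{\mathring f}\,dx+\iint_{t<\dw(x)}(\rho_d\partial_t\psi+j_d\cdot\partial_x\psi)\,dx\,dt.
\end{align*}
The right hand side is the same for the uncontrolled characteristics, weighted by $\mathring f$. So the point $(t_e,\xi(t_e))$ has the same distribution for both. By disintegration there is a measure on pairs, each consisting of an uncontrolled characteristic and a path $\xi$, that share this point. As $\partial\Omega$ is a null set, the paths with $t_e<t$ have density $(1_\Omega\rho_d)(t)$ at time $t$, for almost every $t$.

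Let $0<\Delta\ll r\ll\dist(\supp_x\rho_d,\omega)$. As pick-ups take the times $t_l=l\Delta$ and all grid cubes $X$ of side $\Delta$ within distance $r$ of $\supp_x\rho_d$ such that $\{t_l\}\times X\subset\Omega$. The uncontrolled speeds are bounded away from one. So each particle is picked up before $t_e+C\Delta$, unless that time exceeds $T$. Therefore $\rho_l:=\sum_X\rho_{l,X}$ is bounded by $\|\rho_{f^0}\|_\infty$ and supported in $0\leq t_l-\dw\leq C\Delta$.

Condition the measure on pairs on the event that the characteristic is picked up at $(t_l,X)$. Let $b$ be independent and uniformly distributed in $B_r(0)$. We take for $\nu_{l,X}$ the distribution of
\begin{align*}
\kappa(t):=\begin{cases}(t-t_l)b/(2r),&t_l\leq t\leq t_l+2r,\\b+\xi(t-2r)-\xi(t_l),&t\geq t_l+2r.\end{cases}
\end{align*}
Since $X$ is within $C\Delta$ of $\xi(t_l)$, the cubes $X+\kappa(t)$ stay away from the coil. The density obtained from \eqref{mix} has three parts.

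The particles not yet picked up give a bounded density. As $\Delta\to0$ it converges in $L^2$ to $(1-1_\Omega)\rho_{f^0}=(1-1_\Omega)\rho_d$.

The particles on the first piece of $\kappa$ give the average over $b$ of
\begin{align*}
\sum_{t-2r\leq t_l\leq t}\rho_l\left(x-(t-t_l)b/(2r)\right).
\end{align*}
The function $t'\mapsto t'-\dw(x-(t-t')b/(2r))$ increases at rate at least $\frac12$. So at most $C$ terms of this sum are nonzero at any point. This part is thus bounded and supported in $|t-\dw|\leq4r$, and its $L^2$-norm is $O(r^{1/2})$.

The remaining particles give the convolution of $1_{B_r}/|B_r|$ with a measure. As $\Delta\to0$, this measure converges weakly to $(1_\Omega\rho_d)(t-2r)$ for almost every $t$. So the convolution converges in $L^2$. As $r\to0$ its limit tends to $1_\Omega\rho_d$ in $L^2$.

Lemma \ref{parcel} and Theorem \ref{main} finish the proof.
\end{proof}
In particular, for such $\rho_d$ and such controls, the infimum of
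\begin{align*}
\tfrac12\|\rho_f-\rho_d\|_{L^2}^2+\tfrac\beta2\|u\|_{H^2}^2
\end{align*}
tends to zero as $\beta\to0$ exactly when $\rho_d$ is causal. Up to an equivalent norm on $u$, this is the objective function of \cite{weber} for one coil, without the pointwise constraint.

\subsection{Reaching a final state}
Two nonnegative functions are \emph{equimeasurable} if their superlevel sets have the same measure at every positive level.
\begin{theorem}\label{final}
Let $z$ be universal, let Condition \ref{data} hold for every $T$, and assume
\begin{align}\label{growth}
\int_{|x|<r}|\mathring F|^2dx=o(r^{1/2})\qquad\text{as }r\to\infty.
\end{align}
For $0\leq f_1\in L^1(\R^{2d})$ vanishing on $\omega\times\R^d$ the following are equivalent:
\begin{enumerate}[i)]
\item $f_1$ is equimeasurable with $\mathring f$.
\item For every $\eps>0$ there is $T_0$ such that for each $T\geq T_0$ there is a regular solution of \eqref{CVM} with $u\in C_c^\infty(]0,T[)$ and $\|f(T)-f_1\|_{L^1}<\eps$.
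\end{enumerate}
\end{theorem}
Condition \eqref{growth} covers all fields of finite energy, and also the planar Coulomb field.
\begin{proof}
Every $f(T)$ is equimeasurable with $\mathring f$, and this property is closed in $L^1$. So ii) implies i).

Assume i). We first show that the signal overtakes almost all of the plasma. By the energy inequality on light cones and \eqref{growth}, $\iint\gamma f^0(t)\,dx\,dp=o(t^{1/2})$. An uncontrolled particle that is outside $\Omega$ at time $t$ satisfies $\int_0^t(1-|v|)\,dt'\leq C$. Hence $\int_0^t\gamma^{-2}dt'\leq C$, and H\"older's inequality gives $\int_0^t\gamma\,dt'\geq t^{3/2}/C$. So the mass of these particles tends to zero. Fix a time $T_1$ at which it is less than $\eps$.

On $[0,T_1]$ let $g$ move under the force $K_{F^0}-\partial_x\Psi_1$, where $\Psi_1$ is a thin and high barrier around the coil as in the proof of Lemma \ref{parcel}. Then $g(T_1)$ is supported away from $\overline\omega$, is equimeasurable with $f_1$, and has mass less than $\eps$ outside $\Omega$.

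Approximate $g(T_1)$ and $f_1$ by equimeasurable simple functions, and their level sets by unions of grid cubes. On a fine grid this gives numbers $a_i\geq0$, distinct cubes $X_i\times Q_i$, and distinct cubes $X_i'\times Q_i'$ with
\begin{align*}
\Big\|g(T_1)-\sum_ia_i1_{X_i\times Q_i}\Big\|_{L^1}+\Big\|f_1-\sum_ia_i1_{X_i'\times Q_i'}\Big\|_{L^1}\leq C\eps,
\end{align*}
where $C$ is an absolute constant. After discarding terms of total mass at most $C\eps$, we have $\{T_1\}\times X_i\subset\Omega$, and no $X_i$ or $X_i'$ meets $\overline\omega$. The translations that make $X_i$ meet $\overline\omega$ form a compact convex set, whose complement is connected. So there is $T_0>T_1$ such that for every $T\geq T_0$ each $X_i$ can be moved to $X_i'$ during $[T_1,T]$, along a $1$-Lipschitz path avoiding the coil.

On $[T_1,T]$ use the construction of Lemma \ref{parcel} with pick-ups $(T_1,X_i)$ and these paths. Take $Q$ large enough to contain all $Q_i$ and $Q_i'$, and give the other parcels the path $\kappa=0$. Choose the new barrier so thin that it misses $\supp_xg(T_1)$ and all moving cubes, and pass to the new force during the first impulse. Particles that are not picked up may hit the barrier, which does not affect admissibility. Just before time $T$, apply in each $X_i'$ the reverse of a pick-up impulse, translating the momenta of parcel $i$ to $Q_i'$.

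In the limits taken in Lemma \ref{parcel}, the content of $X_i\times Q_i$ at time $T_1$ converges in $L^1$ to its translate in $X_i'\times Q_i'$ at time $T$. All other particles have mass at most $C\eps$. So there is an admissible motion with $\|g(T)-f_1\|_{L^1}\leq C\eps$, and Theorem \ref{main} gives ii).
\end{proof}

\begin{thebibliography}{99}
\bibitem{as} A.A.~Agrachev and A.V.~Sarychev. Navier-Stokes equations: controllability by means of low modes forcing. \emph{J. Math. Fluid Mech.}, 7:108--152, 2005.
\bibitem{ags} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.
\bibitem{bt} P.~Berger and D.~Turaev. Generators of groups of Hamiltonian maps. arXiv:2210.14710.
\bibitem{bgp} F.~Bouchut, F.~Golse, and C.~Pallard. Classical solutions and the Glassey-Strauss theorem for the 3D Vlasov-Maxwell system. \emph{Arch. Ration. Mech. Anal.}, 170:1--15, 2003.
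\bibitem{cb} A.~Ciss\'e and M.~Boutayeb. Quadratic accessibility and sharp electromagnetic control costs for collisionless Vlasov-Maxwell systems. arXiv:2612.49471.
\bibitem{dn} A.~Duca and V.~Nersesyan. Bilinear control and growth of Sobolev norms for the nonlinear Schr\"odinger equation. arXiv:2101.12103.
\bibitem{gh} O.~Glass and D.~Han-Kwan. On the controllability of the relativistic Vlasov-Maxwell system. \emph{J. Math. Pures Appl.}, 103:695--740, 2015.
\bibitem{rvm} R.T.~Glassey and J.~Schaeffer. The relativistic Vlasov-Maxwell system in two space dimensions. Parts I and II. \emph{Arch. Ration. Mech. Anal.}, 141:331--354, 355--374, 1998.
\bibitem{gs} R.T.~Glassey and W.A.~Strauss. Singularity formation in a collisionless plasma could occur only at high velocities. \emph{Arch. Ration. Mech. Anal.}, 92:59--90, 1986.
\bibitem{kps} B.~Kazandjian, E.~Pozzoli, and M.~Sigalotti. Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations. arXiv:2509.24960.
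\bibitem{kibble} T.W.B.~Kibble. Refraction of electron beams by intense electromagnetic waves. \emph{Phys. Rev. Lett.}, 16:1054--1056, 1966.
\bibitem{ks} S.~Klainerman and G.~Staffilani. A new approach to study the Vlasov-Maxwell system. \emph{Commun. Pure Appl. Anal.}, 1:103--125, 2002.
\bibitem{kw} P.~Knopf and J.~Weber. Optimal control of a Vlasov-Poisson plasma by fixed magnetic field coils. \emph{Appl. Math. Optim.}, 81:961--988, 2020.
\bibitem{majda} A.~Majda. \emph{Compressible Fluid Flow and Systems of Conservation Laws in Several Space Variables}. Springer, 1984.
\bibitem{openai} OpenAI. Global classical solutions of the three-dimensional relativistic Vlasov-Maxwell system. Preprint, github.com/openai/math, September 2026.
\bibitem{pallard} C.~Pallard. On the boundedness of the momentum support of solutions to the relativistic Vlasov-Maxwell system. \emph{Indiana Univ. Math. J.}, 54:1395--1409, 2005.
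\bibitem{hot} J.~Weber. Optimal control of a hot plasma. arXiv:1907.06403.
\bibitem{weber} J.~Weber. Optimal control of the two-dimensional Vlasov-Maxwell system. arXiv:1809.10016.
\end{thebibliography}
\end{document}
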